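\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\W}{\mathrm{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Master Equations for Mean Field Games of Controls:\\
Sharp H\"older Thresholds for the Equivalence of Weak Solution Notions}
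\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vectorial master equation for mean field games of controls with Lipschitz data and no monotonicity. Solutions are Lipschitz in the state, but only continuous or $\alpha$-H\"older in the measure. The idiosyncratic and common noises have constant, possibly zero, intensities. We show that monotone (viscosity) solutions are exactly the decoupling fields of a Pontryagin system containing an additional martingale, orthogonal to the noise. This martingale vanishes if $\alpha\geq 1/3$. If $\alpha>1/2$, the backward equation holds along every flow of measures generated by the solution. When both noises are absent, there is at most one monotone solution with $\alpha\geq1/3$. Examples without common noise and with a time-dependent Hamiltonian show that both thresholds are sharp, endpoints included. In particular, a game with a unique deterministic equilibrium from every initial condition can have a continuum of monotone solutions that are H\"older of every order below $1/3$. Continuous monotone solutions can be non-unique even for smooth time-independent data.
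\end{abstract}

\noindent\textbf{MSC codes. }35Q89, 49N80, 35D40, 60G44, 91A16.

\section{Introduction}
\subsection{Background}
Mean field games (MFG) go back to Lasry-Lions \cite{LL} and Huang-Malham\'e-Caines \cite{HMC}. In a mean field game of controls (MFGC), the cost of a player depends on the joint law $\rho$ of states and controls. The gradient $U=\partial_xV$ of the value function determines the equilibrium feedback. It formally solves the vectorial master equation
\begin{equation}\label{master}
\begin{gathered}
\partial_tU+\frac{\widehat\sigma^2}{2}\Delta_xU+\partial_xU\,\partial_pH(t,x,U,\rho)+\partial_xH(t,x,U,\rho)+\mathcal MU=0,\qquad U(T,\cdot,\cdot)=\partial_xG,\\
\mathcal MU^i:=\int\Big[\frac{\widehat\sigma^2}{2}\tr\partial_{\tilde x\mu}U^i+\sigma_0^2\tr\partial_{x\mu}U^i+\partial_\mu U^i\cdot\partial_pH\big(t,\tilde x,U(t,\tilde x,\mu),\rho\big)\Big]\mu(\mathrm d\tilde x)\\
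+\frac{\sigma_0^2}{2}\iint\tr\partial_{\mu\mu}U^i\,\mathrm d\mu\,\mathrm d\mu,\qquad
\rho=\big(id,\partial_pH(t,\cdot,U(t,\cdot,\mu),\rho)\big)\#\mu .
\end{gathered}
\end{equation}
The constants $\sigma,\sigma_0\geq0$ are the idiosyncratic and common noise intensities, and $\widehat\sigma^2=\sigma^2+\sigma_0^2$.

For smooth monotone data, global classical solutions were obtained in \cite{CDLL,GMMZ} for MFG and in \cite{JM,LLMS} for MFGC. Two families of definitions are used for non-smooth solutions. The first relies on characteristics. It contains the weak solutions of Mou-Zhang \cite{MZ} and the Lipschitz solutions of Bertucci-Lasry-Lions \cite{BLL}. The second consists of the monotone solutions of Bertucci \cite{B1,B2}, developed further by Cardaliaguet-Souganidis \cite{CS} and Meynard \cite{Mey}. There, scalar quantities that are linear in the unknown must satisfy a viscosity inequality. Despite the name, this requirement makes sense for non-monotone data, and it needs only continuity in $\mu$.

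Li-Liu-Mou-Wu \cite{LLMW} recently connected the two families. They proved that vectorial weak solutions and displacement $\lambda$-monotone solutions coincide when the data are displacement $\lambda$-monotone, $\sigma=0$, and the solution is Lipschitz in $\mu$ \cite[Theorem 5.10]{LLMW}. They also gave a Lasry-Lions counterpart, and left Wasserstein-space formulations open.

\subsection{Motivations}
In \cite{LLMW}, a monotone solution is identified by comparing it with a Lipschitz solution constructed beforehand. The argument does not reveal what the viscosity inequality itself says about the game. This question is most relevant outside the Lipschitz class. Low regularity is the reason for introducing monotone solutions, and without monotonicity the Lipschitz constant may blow up in finite time. We therefore keep the data Lipschitz, remove monotonicity, and ask how much regularity in $\mu$ is needed for the different notions to agree and to determine a single function.

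\subsection{Our contributions}
\subsubsection{Solution notions below Lipschitz regularity}
Let $\cC^0$ be the class of continuous functions of linear growth that are Lipschitz in $x$. Let $\cC^\alpha$ be the subclass of functions that are $\alpha$-H\"older in $\mu$. A function $U\in\cC^0$ may generate many flows of measures from one initial condition. We call $U$ a \emph{weak solution} if the backward equation of the MFGC system holds along every such flow. We call it a \emph{Lagrangian solution} if that equation holds along at least one flow from each initial condition. We also formulate \emph{monotone solutions} on the Wasserstein space for all $\sigma\geq0$. For $\sigma=0$, this formulation is equivalent to the Hilbert-space inequality of \cite{LLMW} (Proposition \ref{hilbert}). In general,
\[
\text{weak}\ \Longrightarrow\ \text{Lagrangian}\ \Longrightarrow\ \text{monotone}.
\]
Our main results determine when the converses hold for all Lipschitz data, and when uniqueness holds.
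\begin{center}
\begin{tabular}{l|c|c|c}
in the class $\cC^\alpha$ & $\alpha<\frac13$ & $\frac13\leq\alpha\leq\frac12$ & $\frac12<\alpha\leq1$\\[2pt]\hline
monotone $\Rightarrow$ Lagrangian & no & yes & yes\\
monotone $\Rightarrow$ weak & no & no & yes\\
at most one monotone solution ($\sigma=\sigma_0=0$) & no & yes & yes
\end{tabular}
\end{center}
The positive entries are Theorems \ref{rigidity} and \ref{uniqueness}. Those in the first two rows hold for all $\sigma,\sigma_0\geq0$. The negative entries are Theorem \ref{flexibility} and Proposition \ref{half}. Their examples have $\sigma_0=0$, any $\sigma\geq0$, and a Hamiltonian depending continuously on time. The case $\alpha=1$ extends the vectorial equivalence of \cite{LLMW} to idiosyncratic noise and non-monotone data.

\subsubsection{The exponent $1/3$}
We first show that monotone solutions are exactly the decoupling fields of a Pontryagin system with an additional martingale (Theorem \ref{representation}). Such extra randomness is familiar from the weak equilibria of Carmona-Delarue-Lacker \cite{CDL} and Lacker \cite{Lac}. We read the viscosity inequality as a maximum principle and apply an existence theorem for martingale problems \cite{EK}. This step is related to the viability approach of Averboukh \cite{Av}. Dynamic programming for sets of equilibrium values is studied in \cite{IZ,AM}.

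Two flows with the same initial condition and common noise separate by at most $Ch^{1/(1-\alpha)}$ in time $h$. The increments of the additional martingale are therefore essentially bounded by $Ch^{\alpha/(1-\alpha)}$. This is the Brownian scale exactly when $\alpha=1/3$. At that endpoint the martingale still vanishes, because Gaussian variables are unbounded.

The same scaling underlies Onsager's conjecture \cite{CET,Is}. It also underlies the Obukhov-Corrsin threshold for passive scalars \cite{CCS,BSW}, where the persistence of randomness is called spontaneous stochasticity \cite{BGK,DE}. This analogy guided our work. For scalar balance laws, the behavior of continuous solutions along some or all characteristics was studied by Dafermos \cite{Daf} and Alberti-Bianchini-Caravenna \cite{ABC}.

\subsubsection{Non-uniqueness}
In the passive scalar constructions, the rough velocity is a datum. Here the data are Lipschitz, so the equation must create the roughness. We construct a game whose deterministic characteristics never cross, but focus infinitesimally on a fractal subset of space-time. On this set the adjoint variable can move as a martingale while the population mean remains differentiable in time. We obtain a continuum of monotone solutions in $\bigcap_{\alpha<1/3}\cC^\alpha$, although the deterministic equilibrium is unique. A modified game has a continuum of such solutions and none in $\cC^{1/3}$. Both phenomena occur in $\cC^0$ for smooth time-independent data. The examples are classical MFG, coupled only through the terminal cost.

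\subsection*{Organization}
Section 2 introduces flows and the three notions of solution. Section 3 proves the representation of monotone solutions. Section 4 contains the equivalence and uniqueness results, and Section 5 proves their sharpness.

\section{Preliminaries}
\subsection{The function spaces and the main assumption}
We write $\cP_2=\cP_2(\R^d)$. For $\mu\in\cP_2$, let $\langle\mu\rangle$ be its mean, $\Var\mu:=\int|x-\langle\mu\rangle|^2\mathrm d\mu$, and $M_p(\mu):=(\int|x|^p\mathrm d\mu)^{1/p}$. Unless stated otherwise, spaces of measures carry the Wasserstein distance $\W_1$. Sets of the form $\{M_2\leq R\}$ are then compact, and $\Var$ is lower semicontinuous.

Let $\cC^0$ be the set of continuous $U:[0,T]\times\R^d\times\cP_2\to\R^d$ such that, for some $C$,
\[
|U(t,x,\mu)-U(t,x',\mu)|\leq C|x-x'|,\qquad |U(t,0,\mu)|\leq C(1+M_1(\mu)).
\]
For $0<\alpha\leq1$, let $\cC^\alpha$ be the set of $U\in\cC^0$ such that, for some $C$,
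\[
|U(t,x,\mu)-U(t,x,\mu')|\leq C\big(\W_1(\mu,\mu')+\W_1(\mu,\mu')^\alpha\big).
\]
These classes decrease with $\alpha$, and $\cC^1$ is the class $C^0_{Lip}$ of \cite{LLMW}.

As in \cite{LLMW}, we suppose that the equation $\rho=\mathcal L(X,\partial_pH(t,X,Y,\rho))$ has a unique solution $\rho=\Phi_t(\pi)$ for each $\pi=\mathcal L(X,Y)\in\cP_2(\R^{2d})$. We set $\widehat H(t,x,p,\pi):=H(t,x,p,\Phi_t(\pi))$. The following assumption is what we mean by Lipschitz data. It is in force throughout.

\begin{assumption}\label{data}
$\partial_x\widehat H$ and $\partial_p\widehat H$ are continuous, and are Lipschitz in $(x,p,\pi)$ uniformly in $t$. The function $\partial_xG$ is Lipschitz in $(x,\mu)$.
\end{assumption}

Sufficient conditions on the Lagrangian are given in \cite[Section 2.4]{LLMW}. For a classical MFG the fixed point plays no role. Given $U\in\cC^0$, define
\[
(b,f)(t,x,\mu):=(\partial_p\widehat H,\partial_x\widehat H)\big(t,x,U(t,x,\mu),(id,U(t,\cdot,\mu))\#\mu\big).
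\]
If $U\in\cC^\alpha$ with $0\leq\alpha\leq1$, then $b,f\in\cC^\alpha$. We shall not need $U$ to be curl-free in $x$, although all our examples are.

\subsection{Flows and the Pontryagin system}
Fix $U\in\cC^0$. We work in the frame moving with the common noise. Let $y:[s,T]\to\R^d$ be continuous. A \emph{trajectory} from $(s,\mu)$ driven by $y$ is a continuous path $(\mu_t)$ in $\cP_2$ such that $\mu_s=\mu$ and, for all $\psi\in C_c^\infty(\R^d)$,
\begin{equation}\label{FP}
\frac{\mathrm d}{\mathrm dt}\int\psi(x-y_t)\,\mu_t(\mathrm dx)=\int\Big[\frac{\sigma^2}{2}\Delta\psi(x-y_t)+b(t,x,\mu_t)\cdot\nabla\psi(x-y_t)\Big]\mu_t(\mathrm dx).
\end{equation}
Let $(\Omega_1,\mathbb F^1,\PP_1)$ carry a Brownian motion $B$, with $\mathcal F^1_0$ atomless, and let $\E_1$ be its expectation. Along a trajectory, define
\begin{equation}\label{particle}
X^{r,x}_t=x+\int_r^tb(\tau,X^{r,x}_\tau,\mu_\tau)\,\mathrm d\tau+\sigma(B_t-B_r)+y_t-y_r,\qquad s\leq r\leq t\leq T.
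\end{equation}
With the drift frozen, \eqref{FP} is a linear Fokker-Planck equation with Lipschitz coefficients. By the superposition principle \cite{Tre} and pathwise uniqueness, $\mu_t$ is the $\PP_1$-law of $X_t^{s,\xi}$ for any $\mathcal F_0^1$-measurable $\xi$ with law $\mu$. Hence \eqref{FP} extends to smooth $\psi$ with bounded second derivatives, and Gronwall's inequality gives
\begin{equation}\label{moment}
\W_2(\mu_t,\mu_r)\leq|y_t-y_r|+C\big(1+M_2(\mu)+\sup|y|\big)|t-r|^{1/2}.
\end{equation}
Equation \eqref{FP} is stable under uniform convergence of $(y_t,\mu_t)$. Consequently, the trajectories for which $y$ lies in a given compact set and $M_2(\mu)\leq R$ form a compact set.

A \emph{flow} of $U$ from $(s,\mu)$ consists of a filtered space $(\Omega,\mathbb G,\PP)$ satisfying the usual conditions and adapted processes $(y_t,\mu_t)$ with two properties. First, $y-y_s$ is $\sigma_0$ times a $\mathbb G$-Brownian motion, so $y$ is constant if $\sigma_0=0$. Second, $(\mu_t)$ is almost surely a trajectory from $(s,\mu)$ driven by $y$. The point $y_s$ is deterministic, and changing it only translates the test functions. By \eqref{moment}, $\sup_t(|y_t|+M_2(\mu_t))$ has moments of all orders. This provides the integrability needed below.

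For $e=(t,y,\mu)\in\mathcal E:=[0,T]\times\R^d\times\cP_2$ and $\zeta\in C_c^\infty(\R^d;\R^d)$, set
\begin{align*}
\Psi^\zeta(e)&:=\int U(t,x,\mu)\cdot\zeta(x-y)\,\mathrm dx,\\
\Lambda^\zeta(e)&:=\int\Big[\frac{\sigma^2}{2}U(t,x,\mu)\cdot\Delta\zeta(x-y)+(\partial_xU\,b+f)(t,x,\mu)\cdot\zeta(x-y)\Big]\mathrm dx.
\end{align*}
Both functions are bounded by $C(1+|y|+M_1(\mu))$. Both are continuous, since along a convergent sequence in $\mathcal E$ the functions $U,b,f$ converge locally uniformly in $x$ and $\partial_xU$ converges weakly-$*$. Along a flow, with $e_t=(t,y_t,\mu_t)$, put
\begin{equation}\label{M}
M^\zeta_t:=\Psi^\zeta(e_t)+\int_s^t\Lambda^\zeta(e_r)\,\mathrm dr.
\end{equation}

\begin{definition}
A flow is an \emph{equilibrium flow} if every $M^\zeta$ is a $\mathbb G$-martingale. It is \emph{pure} if every $M^\zeta$ has the form $M^\zeta_s+\int_s^\cdot Z^\zeta_r\cdot\mathrm dy_r$ with $Z^\zeta$ predictable and square-integrable.
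\end{definition}

Purity says that $U(t,x,\mu_t)$ solves the backward equation of the vectorial MFGC system, tested against $\zeta(\cdot-y_t)$. In an equilibrium flow, that equation may also contain a martingale orthogonal to the common noise. If $\sigma_0=0$, purity means that each $M^\zeta$ is constant. Testing with a countable dense family of $\zeta$, we see that almost every path of a pure flow is then itself a deterministic pure flow.

The word equilibrium refers here to the Pontryagin system, as the next lemma shows. Its first half adapts the mollification argument of \cite[Theorem 4.2]{LLMW}.

\begin{lemma}\label{mild}
A flow is an equilibrium flow if and only if, for all $r\in[s,T]$ and $x\in\R^d$,
\begin{equation}\label{N}
N^{r,x}_t:=U(t,X^{r,x}_t,\mu_t)+\int_r^tf(\tau,X_\tau^{r,x},\mu_\tau)\,\mathrm d\tau,\qquad t\in[r,T],
\end{equation}
is a martingale for the product filtration $(\cG_t\otimes\mathcal F^1_t)$.
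\end{lemma}

\begin{proof}
Write $u_t(x)=U(t,x+y_t,\mu_t)$, and define $b_t,f_t$ likewise. The process $\widetilde X=X-y$ solves $\mathrm d\widetilde X_t=b_t(\widetilde X_t)\mathrm dt+\sigma\mathrm dB_t$. All families of martingales below are continuous in $x$ and have linear growth. We may therefore substitute for $x$ a square-integrable point that is known at the initial time.

Suppose the flow is an equilibrium flow, and let a superscript $\varepsilon$ denote mollification in $x$. For each $x$, the process $u_t^\varepsilon(x)+\int_s^tk^\varepsilon_\tau(x)\mathrm d\tau$ is a martingale, where $k^\varepsilon=(\frac{\sigma^2}2\Delta u+\partial_xu\,b+f)^\varepsilon$. On a partition of the time interval, split each increment of $u_t^\varepsilon(\widetilde X_t)$ as
\[
\big[u^\varepsilon_{t_{i+1}}(\widetilde X_{t_i})-u^\varepsilon_{t_i}(\widetilde X_{t_i})\big]+\big[u^\varepsilon_{t_{i+1}}(\widetilde X_{t_{i+1}})-u^\varepsilon_{t_{i+1}}(\widetilde X_{t_i})\big].
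\]
Use the martingale property on the first bracket. On the second, use It\^o's formula on $\Omega_1$ with $\omega\in\Omega$ frozen. Conditionally on time $t_i$, the increment has the same expectation as
\[
\int_{t_i}^{t_{i+1}}\Big[-k^\varepsilon_\tau(\widetilde X_{t_i})+\Big(\frac{\sigma^2}2\Delta u^\varepsilon_{t_{i+1}}+\partial_xu^\varepsilon_{t_{i+1}}b_\tau\Big)(\widetilde X_\tau)\Big]\mathrm d\tau.
\]
The integrands are continuous in all variables. Letting the mesh tend to zero, we find that
\[
u^\varepsilon_t(\widetilde X_t)+\int_r^t\big[f_\tau^\varepsilon+(\partial_xu_\tau\,b_\tau)^\varepsilon-\partial_xu^\varepsilon_\tau\,b_\tau\big](\widetilde X_\tau)\,\mathrm d\tau
\]
is a martingale. The commutator is uniformly $O(\varepsilon)$, because $u_\tau$ and $b_\tau$ are uniformly Lipschitz. Letting $\varepsilon\to0$ shows that \eqref{N} is a martingale.

Conversely, suppose the processes \eqref{N} are martingales. Fix $r\leq t<T$ and $A\in\cG_r$. If $\widetilde X_t=x$, then $\widetilde X_{t+h}=x+\sigma(B_{t+h}-B_t)+hb_t(x)+o(h)$ in $L^1$, locally uniformly in $x$. With $v_h=e^{h\sigma^2\Delta/2}u_{t+h}$, it follows that
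\[
\E\big[1_A\langle u_t,\zeta\rangle\big]=\E\big[1_A\langle v_h(\cdot+hb_t)+hf_t,\zeta\rangle\big]+o(h).
\]
We have $\langle v_h,\zeta\rangle=\langle u_{t+h},\zeta\rangle+h\frac{\sigma^2}2\langle u_t,\Delta\zeta\rangle+o(h)$, and
\[
h^{-1}\langle v_h(\cdot+hb_t)-v_h,\zeta\rangle\longrightarrow\langle\partial_xu_t\,b_t,\zeta\rangle.
\]
For smooth $b_t$ this follows by changing variables, since $v_h\to u_t$ locally uniformly. The general case follows by uniform approximation of $b_t$, since the $v_h$ are equi-Lipschitz. By dominated convergence, the continuous function $t\mapsto\E[1_AM_t^\zeta]$ has zero right derivative on $[r,T)$. It is therefore constant.
\end{proof}

\subsection{Three notions of solution}
A \emph{test function} is a function on $\mathcal E$ of the form
\[
\varphi(e)=\chi\big(t,y,\ell_1(e),\dots,\ell_k(e)\big),\qquad\ell_i(e)=\int\psi_i(x-y)\,\mu(\mathrm dx),
\]
where $\chi\in C^2$ and the $\psi_i$ are smooth with bounded second derivatives. Define
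\[
\cA\varphi(e):=\partial_t\chi+\frac{\sigma_0^2}{2}\Delta_y\chi+\sum_{i=1}^k\partial_{\ell_i}\chi\int\Big[\frac{\sigma^2}2\Delta\psi_i(x-y)+b(t,x,\mu)\cdot\nabla\psi_i(x-y)\Big]\mu(\mathrm dx).
\]
Along every flow, $\mathrm d\varphi(e_t)=\cA\varphi(e_t)\mathrm dt+\partial_y\chi\cdot\mathrm dy_t$. The functions $\varphi$ and $\cA\varphi$ are $\W_2$-continuous. They are $\W_1$-continuous if each $\psi_i$ is linear or compactly supported.

\begin{definition}\label{notions}
Let $U\in\cC^0$ satisfy $U(T,\cdot,\cdot)=\partial_xG$.\\
(i) $U$ is a \emph{monotone solution} of \eqref{master} if, for every $\zeta$ and every test function $\varphi$,
\begin{equation}\label{visc}
\cA\varphi(e)+\Lambda^\zeta(e)\leq0
\end{equation}
at each $e=(t,y,\mu)$ with $t<T$ where $\Psi^\zeta-\varphi$ has a local minimum for the $\W_2$ topology.\\
(ii) $U$ is a \emph{Lagrangian solution} if there is a pure flow from every $(s,\mu)$.\\
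(iii) $U$ is a \emph{weak solution} if there is a flow from every $(s,\mu)$, and every flow is pure.
\end{definition}

Item (iii) carries the vectorial weak solutions of \cite[Definition 4.1]{LLMW} over to $\cC^0$. In this class we do not require flows to be adapted to the common noise, nor $\zeta\mapsto Z^\zeta$ to be given by a function. For $U\in\cC^1$ the flow is pathwise unique and adapted to $y$. Such a $U$ is a \emph{Lipschitz solution} in the sense of \cite{BLL,LLMW} if it has the terminal value $\partial_xG$ and $U(s,x,\mu)=\E\E_1[N_T^{s,x}]$ for all $(s,x,\mu)$.

\section{Representation of monotone solutions}
We use the following form of \cite[Chapter 4, Theorem 5.4]{EK}.

\begin{lemma}[Ethier-Kurtz]\label{EK}
Let $\cK$ be a compact metric space. Let $A\subset C(\cK)\times C(\cK)$ be a linear subspace which contains $(1,0)$ and whose first components are dense in $C(\cK)$. Suppose that $v(e)\geq0$ whenever $(u,v)\in A$ and $u$ attains its minimum at $e$. Then from every point of $\cK$ there starts a c\`adl\`ag $\cK$-valued process $(e_r)$ such that $u(e_r)-\int^rv(e_\tau)\mathrm d\tau$ is a martingale for all $(u,v)\in A$.
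\end{lemma}

Indeed, the hypothesis makes $A$ single-valued and gives the positive maximum principle, while $(1,0)\in A$ excludes killing. The domain of $A$ need not be an algebra. This matters because \eqref{visc} tests only linear functions of $U$.

\begin{theorem}\label{representation}
Let Assumption \ref{data} hold and $\sigma,\sigma_0\geq0$. A function $U\in\cC^0$ with $U(T,\cdot,\cdot)=\partial_xG$ is a monotone solution if and only if it has an equilibrium flow from every $(s,\mu)$.
\end{theorem}

\begin{proof}
Suppose equilibrium flows exist. Let $\Psi^\zeta-\varphi$ have a local minimum at $e=(s,y,\mu)$ with $s<T$, and suppose \eqref{visc} fails there. Choose a small closed neighborhood of $e$ on which the minimum is global and $\cA\varphi+\Lambda^\zeta$ is bounded and positive. Stop an equilibrium flow from $e$ at its exit time $\tau$ from this neighborhood. By \eqref{moment}, $\tau>s$. We obtain the contradiction
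\[
0\leq\E(\Psi^\zeta-\varphi)(e_\tau)-(\Psi^\zeta-\varphi)(e)=-\E\int_s^\tau(\cA\varphi+\Lambda^\zeta)(e_r)\,\mathrm dr<0.
\]
Conversely, let $U$ be a monotone solution, and fix $s<T$ and $\mu_*\in\cP_2$.

\noindent\textbf{Step 1.} We restrict \eqref{visc} to compact sets. The variance is a test function, since $\Var\mu=\int|x-y|^2\mathrm d\mu-|\int(x-y)\mathrm d\mu|^2$. As $b$ is Lipschitz in $x$,
\[
\cA\Var=d\sigma^2+2\int(x-\langle\mu\rangle)\cdot\big(b(t,x,\mu)-b(t,\langle\mu\rangle,\mu)\big)\mu(\mathrm dx)\leq K(1+\Var\mu)
\]
for some $K>0$. Thus $q(e):=\exp(-Kt)(1+\Var\mu)-(1+\Var\mu_*)$ satisfies $\cA q\leq0$. Set
\[
\mathcal B_n=\{|y|\leq n,\ |\langle\mu\rangle|\leq n\},\qquad\mathcal O_n=\{t<T,\ |y|<n,\ |\langle\mu\rangle|<n\},\qquad\cK_n=\mathcal B_n\cap\{q\leq0\}.
\]
The set $\cK_n$ is compact. Let $\mathcal D$ be the space of test functions built on compactly supported $\psi_i$. We claim that, if $\varphi\in\mathcal D$ and $\Xi:=\Psi^\zeta-\varphi$ attains its minimum over $\cK_n$ at $\bar e=(\bar t,\bar y,\bar\mu)\in\mathcal O_n$, then \eqref{visc} holds at $\bar e$.

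Let $\psi_1,\dots,\psi_d$ be the coordinate functions, and let $(\psi_i)_{i>d}\subset C_c^\infty$ separate measures. For $k\geq d$, put
\[
\pi_k(e)=|t-\bar t|^2+|y-\bar y|^4+\sum_{i\leq k}|\ell_i(e)-\ell_i(\bar e)|^2.
\]
On $\mathcal B_n$ we have $|\Xi|\leq C(1+\sqrt{\Var\mu})$. Hence $\Xi+\pi_k+j(q_+)^3$ attains its minimum over $\mathcal B_n$ at some $e_j$, and this minimum is at most $\Xi(\bar e)$. As $j\to\infty$, the variances and the numbers $jq_+(e_j)^3$ stay bounded. A subsequence therefore converges to some $e^k\in\cK_n$, and
\[
\Xi(e^k)+\pi_k(e^k)\leq\Xi(\bar e)\leq\Xi(e^k).
\]
So $\pi_k(e^k)=0$, and $e_j\in\mathcal O_n$ for large $j$ in the subsequence. At such a point, \eqref{visc} gives
\[
\cA\varphi+\Lambda^\zeta\leq\cA\pi_k+3j(q_+)^2\cA q\leq\cA\pi_k.
\]
The function $\cA\pi_k$ is $\W_1$-continuous and vanishes where $\pi_k$ does. Hence \eqref{visc} holds at $e^k$. Finally $e^k\to\bar e$ by compactness of $\cK_n$, which proves the claim.

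\noindent\textbf{Step 2.} Choose a continuous $\kappa:\cK_n\to[0,1]$ that vanishes outside $\mathcal O_n$ and equals one when $t\leq T-1/n$ and $|y|,|\langle\mu\rangle|\leq n-1$. By Step 1 and the Stone-Weierstrass theorem, Lemma \ref{EK} applies to
\[
A=\big\{\big(\Psi^\zeta-\varphi,\,-\kappa(\Lambda^\zeta+\cA\varphi)\big):\ \zeta\in C_c^\infty(\R^d;\R^d),\ \varphi\in\mathcal D\big\}.
\]
For large $n$, let $e_r=(t_r,y_r,\mu_r)$, $r\geq s$, be the resulting process started at $(s,0,\mu_*)$.

Let $\ell$ be either the coordinate $t$ or a function $\int\psi(x-y)\mathrm d\mu$ with $\psi\in C_c^\infty$. Since $\cA(\ell^2)=2\ell\cA\ell$, the martingale $\ell(e_r)-\int_s^r\kappa\cA\ell$ has zero quadratic variation. It is therefore constant. Using functions of $y$ alone, we see that $y$ is a continuous martingale with bracket $\sigma_0^2I_d\int_s^r\kappa$.

Let $\tau_n$ be the first time at which $|y_r|$ or $|\langle\mu_r\rangle|$ reaches $n-1$, capped at $T-1/n$. Up to $\tau_n$, we have $t_r=r$, the path $(\mu_r)$ is a trajectory driven by $y$, and the processes \eqref{M} are martingales.

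\noindent\textbf{Step 3.} All moments of $\sup_{r\leq\tau_n}|y_r|$ are bounded uniformly in $n$. By \eqref{moment}, $\PP(\tau_n<T-1/n)\to0$, and the stopped processes $(y,\mu)$ are tight for uniform convergence. For each $t$, the variable $M_t^\zeta$ is a continuous functional of the path and is bounded in $L^2$ uniformly in $n$. The martingale properties and \eqref{FP} therefore pass to any limit law. In the limit, $y$ is a continuous martingale with bracket $\sigma_0^2(r-s)I_d$. By L\'evy's characterization, the limit with its augmented canonical filtration is an equilibrium flow.
\end{proof}

We now compare Definition \ref{notions}(i) with the Hilbert-space formulation. Let $\sigma=0$, $\mathbb L=\mathbb L^2(\mathcal F_0^1;\R^d)$, and
\[
J(t,\xi,\eta):=\E_1\big[U(t,\xi,\mathcal L(\xi))\cdot\eta\big].
\]
Write \cite[Definition 5.4]{LLMW} in the variables $\xi=\xi_1$ and $\eta=\xi_1-\xi_2$, and absorb the term $\frac\lambda2\|\eta\|^2$ into the test function. The first-order condition in $\eta$ identifies the momentum in that definition with $U$. Its viscosity inequality then reads as follows. If $\varphi\in C^{1,2}([0,T]\times\mathbb L\times\mathbb L)$ and $J-\varphi$ has a local minimum at $(t,\xi,\eta)$ with $t<T$, then
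\begin{equation}\label{Hvisc}
\partial_t\varphi+\frac{\sigma_0^2}2\sum_{i=1}^dD^2_{\xi\xi}\varphi(\boldsymbol e_i,\boldsymbol e_i)+\E_1\big[D_\xi\varphi\cdot b(t,\xi,\mathcal L(\xi))+\eta\cdot f(t,\xi,\mathcal L(\xi))\big]\leq0.
\end{equation}
Here the $\boldsymbol e_i$ are the basis vectors of $\R^d$, viewed as constant random variables.

\begin{proposition}\label{hilbert}
Let $\sigma=0$. A function $U\in\cC^0$ with $U(T,\cdot,\cdot)=\partial_xG$ is a monotone solution if and only if it satisfies \eqref{Hvisc}.
\end{proposition}

\begin{proof}
Let $U$ be a monotone solution. Along an equilibrium flow from $(s,\mathcal L(\xi))$, the $\mathbb L$-valued process $\xi_t=X_t^{s,\xi}$ satisfies $\mathrm d\xi_t=b(t,\xi_t,\mu_t)\mathrm dt+\mathrm dy_t$. By Lemma \ref{mild}, $J(t,\xi_t,\eta)+\int_s^t\E_1[\eta\cdot f(r,\xi_r,\mu_r)]\mathrm dr$ is a martingale. The stopping argument that opens the previous proof gives \eqref{Hvisc}.

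Conversely, assume \eqref{Hvisc}. Let $P$ be the conditional expectation on a partition of $\Omega_1$ into $n$ sets in $\mathcal F^1_0$ of equal probability, and let $Q=I-P$. We first restrict \eqref{Hvisc} to $P\mathbb L\simeq(\R^d)^n$. Let $\bar\eta\in P\mathbb L$ and $\chi\in C^2$. Suppose $J(\cdot,\cdot,\bar\eta)-\chi$ has a local minimum on $[0,T)\times P\mathbb L$ at $(\bar t,\bar\xi)$. We may assume that it is strict. By Stegall's lemma \cite{Ste}, after adding a linear functional of norm at most $1/j$, the function
\[
J(t,\xi,\eta)-\chi(t,P\xi)+j\|Q\xi\|^2+j\|\eta-\bar\eta\|^2
\]
attains its minimum over a small closed ball around $(\bar t,\bar\xi,\bar\eta)$, say at $(t_j,\xi_j,\eta_j)$. Since $J$ is bounded on the ball, $Q\xi_j\to0$ and $\eta_j\to\bar\eta$. Finite-dimensional compactness and strictness then give $(t_j,\xi_j)\to(\bar t,\bar\xi)$ and $j\|Q\xi_j\|^2\to0$. The penalty does not affect the second-order term of \eqref{Hvisc}, because $Q\boldsymbol e_i=0$. Up to sign, its contribution to the transport term is
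\[
2j\,\E_1\big[Q\xi_j\cdot\big(b(t_j,\xi_j,\mathcal L(\xi_j))-b(t_j,P\xi_j,\mathcal L(\xi_j))\big)\big]=O(j\|Q\xi_j\|^2).
\]
Hence \eqref{Hvisc} holds for $\chi$ at $(\bar t,\bar\xi,\bar\eta)$.

Now repeat Steps 2 and 3 above on balls of $(\R^d)^n$, with the functions $J(\cdot,\cdot,\bar\eta)-\chi$ in place of $\Psi^\zeta-\varphi$. From any $(s,x_1,\dots,x_n)$ we obtain a weak solution of
\[
\mathrm dX^i_t=b(t,X_t^i,\mu_t)\,\mathrm dt+\mathrm dy_t,\qquad\mu_t=\frac1n\sum_{i=1}^n\delta_{X^i_t},
\]
along which each $N^{s,x_i}$ is a martingale.

Given $\mu\in\cP_2$, choose initial empirical measures converging to $\mu$ in $\W_2$, such that each point of a countable dense set is an atom for all large $n$. The corresponding flows are tight, and $N^{s,x}$ is a continuous functional of $(y,\mu)$. Along a limit flow, $N^{s,x}$ is thus a martingale for a dense set of $x$, and hence for all $x$. The map $x\mapsto X^{s,x}_r$ is a $\cG_r$-measurable bi-Lipschitz homeomorphism. Substituting its inverse shows that every $N^{r,x}$ is a martingale. We conclude by Lemma \ref{mild} and Theorem \ref{representation}.
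\end{proof}

\section{Equivalence and uniqueness}
The next lemma shows that, over a short interval, the increment of $M^\zeta$ is almost determined by the initial measure and the common noise.

\begin{lemma}\label{funnel}
Let $U\in\cC^\alpha$ with $0<\alpha<1$, put $\gamma=\alpha/(1-\alpha)$, and fix $\zeta$. There are a constant $C_0$ and Borel functions $\Gamma_{r,h}$ such that every trajectory on $[r,r+h]\subset[0,T]$ driven by $y$ satisfies
\begin{equation}\label{Gamma}
\big|M^\zeta_{r+h}-M^\zeta_r-\Gamma_{r,h}(\mu_r,y|_{[r,r+h]})\big|\leq C_0h^\gamma(1+hR),
\end{equation}
where $R=1+M_2(\mu_r)+\sup_{[r,r+h]}|y|$.
\end{lemma}

\begin{proof}
Take two trajectories with the same initial measure and the same $y$. Represent them by solutions $X,X'$ of \eqref{particle} with the same initial random variable. The function $D_t=\E_1|X_t-X'_t|$ dominates $\W_1(\mu_t,\mu'_t)$. Since $b\in\cC^\alpha$,
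\[
D_t\leq C\int_r^t(D_\tau+D_\tau^\alpha)\,\mathrm d\tau.
\]
Comparison with the maximal solution of the corresponding ODE gives $D_t\leq Ch^{1/(1-\alpha)}$. Hence the values of $U,b,f$ along the two trajectories differ by at most $Ch^\gamma$, uniformly in $x$. The values of $\Psi^\zeta$ then differ by at most $Ch^\gamma$. For $\Lambda^\zeta$, write
\[
\partial_xU\,b-\partial_xU'\,b'=\partial_xU\,(b-b')+\partial_x(U-U')\,b'
\]
and integrate the last term by parts. Since $b'$ is uniformly Lipschitz and $|b'|\leq CR$ on the support of $\zeta(\cdot-y_t)$, the values of $\Lambda^\zeta$ differ by at most $CRh^\gamma$.

Define $\Gamma_{r,h}(\mu,y)$ as the supremum of $M^\zeta_{r+h}-M^\zeta_r$ over all trajectories from $(r,\mu)$ driven by $y$, with $\sup\emptyset=-\infty$. Then \eqref{Gamma} holds. By the compactness noted after \eqref{moment}, $\Gamma_{r,h}$ is upper semicontinuous on each set where $M_2(\mu)$ is bounded. It is therefore Borel.
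\end{proof}

\begin{theorem}\label{rigidity}
Let Assumption \ref{data} hold and $\sigma,\sigma_0\geq0$.\\
(i) If $U\in\cC^{1/3}$, then every equilibrium flow of $U$ is pure. Consequently, monotone and Lagrangian solutions coincide in $\cC^{1/3}$.\\
(ii) If $\alpha>1/2$, then monotone, Lagrangian and weak solutions coincide in $\cC^\alpha$.
\end{theorem}

\begin{proof}
(i) Fix an equilibrium flow and $\zeta$, and write $M=M^\zeta$. Its Kunita-Watanabe decomposition is $M=M_s+I+O$, where $I=\int Z\cdot\mathrm dy$ and $O$ is a continuous martingale orthogonal to $y$ with $O_s=0$. We must show that $O=0$.

Let $(t_i)$ be a dyadic partition of $[s,T]$ with mesh $h$. Let $\Delta_i$ denote the increment over $[t_i,t_{i+1}]$, and let $\cH_i$ be generated by $\cG_{t_i}$ and $y|_{[t_i,t_{i+1}]}$. Every element of $L^2(\cH_i)$ is the sum of a $\cG_{t_i}$-measurable variable and a stochastic integral against $y$ over $[t_i,t_{i+1}]$. Hence $\E[\Delta_iO|\cH_i]=0$, and
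\[
\Delta_iO=\big(\Delta_iM-\E[\Delta_iM|\cH_i]\big)-\big(\Delta_iI-\E[\Delta_iI|\cH_i]\big).
\]
Apply Lemma \ref{funnel} with $\gamma=1/2$. Both $\Gamma_{t_i,h}$ and the corresponding $R=R_i$ are $\cH_i$-measurable. The first bracket is therefore bounded by $2C_0\sqrt h\,(1+hR_i)$.

The second bracket vanishes on fine partitions when $Z$ is a dyadic step process. By density and It\^o's isometry, the sum of its second moments tends to zero for every $Z$. Since also $\sum_ih^3\E R_i^2\to0$, we obtain
\begin{equation}\label{tails}
\lim_{h\to0}\sum_i\E\Big[\big(|\Delta_iO|-2C_0\sqrt h\big)_+^2\Big]=0.
\end{equation}
We have $|\Delta_iO|^2\leq8C_0^2h+2(|\Delta_iO|-2C_0\sqrt h)_+^2$. Summing over dyadic subintervals and using \eqref{tails}, we find that $\langle O\rangle$ is Lipschitz in time with constant $8C_0^2$. On an extension of the probability space we may thus write $O=\int c\,\mathrm d\widetilde B$, where $\widetilde B$ is a Brownian motion and $c\geq0$ is bounded and predictable.

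Let $\mathcal N$ be a standard normal variable, and set $\phi(a):=\E[(a|\mathcal N|-2C_0)_+^2]$ for $a\geq0$. If $c$ is a dyadic step process, the sum in \eqref{tails} equals $\E\int_s^T\phi(c_t)\mathrm dt$ for all small $h$. The square roots of these two quantities are $1$-Lipschitz functions of $c\in L^2(\mathrm dt\otimes\mathrm d\PP)$. By approximation, \eqref{tails} yields
\[
\E\int_s^T\phi(c_t)\,\mathrm dt=0.
\]
But $\phi(a)>0$ for every $a>0$. Hence $c=0$ and $O=0$. The second assertion follows from Theorem \ref{representation}.

(ii) We may assume $\alpha<1$, so that $1<\gamma<\infty$. Let $U\in\cC^\alpha$ be a monotone solution. Flows exist by Theorem \ref{representation}. By (i), it suffices to show that every flow is an equilibrium flow.

Let $\bar\Gamma_{r,h}(\mu,z)$ be the expectation of $\Gamma_{r,h}(\mu,y)$ when $y$ is the common noise started from $y_r=z$. Taking expectations in \eqref{Gamma} along an equilibrium flow from $(r,\mu)$ with $y_r=z$ gives
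\[
|\bar\Gamma_{r,h}(\mu,z)|\leq Ch^\gamma(1+M_2(\mu)+|z|).
\]
Along an arbitrary flow, the increments of $y$ after time $r$ are independent of $\cG_r$. Thus $\E[\Gamma_{r,h}(\mu_r,y)|\cG_r]=\bar\Gamma_{r,h}(\mu_r,y_r)$. A second use of \eqref{Gamma} gives
\[
\E\big|\E[M^\zeta_{r+h}-M^\zeta_r|\cG_r]\big|\leq Ch^\gamma.
\]
Sum this over a partition of any interval and let $h\to0$. Since $\gamma>1$, the process $M^\zeta$ is a martingale.
\end{proof}

\begin{theorem}\label{uniqueness}
Let Assumption \ref{data} hold.\\
(i) If $\sigma=\sigma_0=0$, there is at most one Lagrangian solution in $\cC^0$. In particular, there is at most one monotone solution in $\cC^{1/3}$.\\
(ii) For any $\sigma,\sigma_0\geq0$, if there is a monotone solution in $\cC^1$, then it is the only monotone solution in $\cC^0$.
\end{theorem}

\begin{proof}
(i) Let $U$ be a Lagrangian solution and fix $s$. For $\mathbf x\in(\R^d)^n$, take a deterministic pure flow from $\mu^{\mathbf x}=\frac1n\sum_i\delta_{x_i}$. Put $X^i_t=X_t^{s,x_i}$ and $Y^i_t=U(t,X^i_t,\mu_t)$. By Lemma \ref{mild},
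\begin{equation}\label{ODE}
\dot X^i=\partial_p\widehat H(t,X^i,Y^i,\pi_t),\qquad\dot Y^i=-\partial_x\widehat H(t,X^i,Y^i,\pi_t),\qquad\pi_t=\frac1n\sum_j\delta_{(X^j_t,Y^j_t)}.
\end{equation}
This ODE is globally Lipschitz. Its initial value $(x_i,U(s,x_i,\mu^{\mathbf x}))_i$ is continuous in $\mathbf x$, so the map $\mathcal T_U:\mathbf x\mapsto\mathbf X_T$ is continuous. We have $Y_T^i=\partial_xG(X^i_T,\mu^{\mathbf X_T})$. Solving \eqref{ODE} backward therefore recovers $(\mathbf x,\mathbf Y_s)$ as a Lipschitz function of $\mathbf X_T$, and this function does not depend on $U$.

It follows that $\mathcal T_U$ is injective and proper. Its image is closed, and it is open by invariance of domain. Hence $\mathcal T_U$ is onto. The graph of $\mathbf x\mapsto(U(s,x_i,\mu^{\mathbf x}))_i$ is thus the entire image of the backward map, and does not depend on $U$. Every $(x,\mu)$ is a limit of pairs $(x_1,\mu^{\mathbf x})$ as $n\to\infty$, so $U$ is determined. The second assertion follows from Theorem \ref{rigidity}(i).

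(ii) Let $\bar U\in\cC^1$ and $U\in\cC^0$ be monotone solutions that agree at time $t_1$, and let $s\in[0,t_1]$ satisfy $t_1-s\leq\delta$. Take an equilibrium flow of $U$ from $(s,\mu)$. Since $\bar U$ is Lipschitz, its flow from $(s,\mu)$ can be constructed on the same filtered space with the same $y$. It is an equilibrium flow by Theorem \ref{rigidity}(ii).

Let $X,\bar X$ be the corresponding particles started from the same $\xi$ with law $\mu$. Put $Y_t=U(t,X_t,\mu_t)$ and $\bar Y_t=\bar U(t,\bar X_t,\bar\mu_t)$. Along $X$, the coefficients $(b,f)$ equal $(\partial_p\widehat H,\partial_x\widehat H)$ evaluated at $(t,X_t,Y_t)$ and at the $\PP_1$-law of $(X_t,Y_t)$. The same holds for $\bar X$. Let $D$ and $D'$ be the suprema over $[s,t_1]$ of $\E\E_1|X_t-\bar X_t|$ and $\E\E_1|Y_t-\bar Y_t|$. Then \eqref{particle} and Lemma \ref{mild} give
\[
D\leq C\delta(D+D'),\qquad D'\leq CD+C\delta(D+D'),
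\]
where $C$ depends only on the Lipschitz constants of the data and of $\bar U$. For small $\delta$, we get $D=D'=0$. The measure arguments of the two systems therefore agree. The same estimate for particles started at $x$ gives $U(s,x,\mu)=\bar U(s,x,\mu)$. Backward induction from $T$ completes the proof.
\end{proof}

\begin{corollary}
Let Assumption \ref{data} hold and $\sigma,\sigma_0\geq0$. In $\cC^1$, monotone, Lagrangian, weak and Lipschitz solutions coincide. If a Lipschitz solution exists, it is the only monotone solution in $\cC^0$.
\end{corollary}

\begin{proof}
For $U\in\cC^1$, pathwise uniqueness makes $(X_t,\mu_t)$ a Markov process. The identity defining a Lipschitz solution is then equivalent to the martingale property of all the processes \eqref{N}. Apply Lemma \ref{mild} and Theorems \ref{representation}, \ref{rigidity} and \ref{uniqueness}.
\end{proof}

The corollary applies in particular to the Lipschitz solutions constructed under monotonicity in \cite{LLMW}.

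\section{Sharpness of the thresholds}
In this section $\sigma_0=0$, $\sigma\geq0$ is arbitrary, and $T=4$.

\begin{theorem}\label{flexibility}
Let $d=3$. Each of the following occurs for some data satisfying Assumption \ref{data}, with $H=H(t,p)$ uniformly concave in $p$, and with $G$ smooth and linear in $x$.\\
(i) The game has exactly one deterministic equilibrium from every initial condition. Nevertheless, \eqref{master} has a continuum of monotone solutions in $\bigcap_{\alpha<1/3}\cC^\alpha$. Exactly one of them is Lagrangian.\\
(ii) Equation \eqref{master} has no Lagrangian solution in $\cC^0$, and hence no monotone solution in $\cC^{1/3}$. It has a continuum of monotone solutions in $\bigcap_{\alpha<1/3}\cC^\alpha$.\\
For $d=4$, both statements hold with $\cC^0$ in place of $\bigcap_{\alpha<1/3}\cC^\alpha$, and with a time-independent $H(x,p)\in C^\infty$, uniformly concave in $p$, whose derivatives of order at least two are bounded.
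\end{theorem}

\subsection{A family of games}
Let $a:\R^2\to[0,\infty)$ be a Lipschitz function equal to one outside a compact subset of $(1,4)\times(-2,2)$. Define
\[
S_t(\theta):=\int_0^\theta a(t,\theta')\,\mathrm d\theta',\qquad F(t,\theta):=\partial_tS_t(\theta).
\]
Then $F$ is bounded and uniformly Lipschitz in $\theta$, and $S_t=id$ for $t\leq1$ and for $t=T$. For each choice of $a$ below, $F$ will be continuous and $S_t$ strictly increasing. The inverse $\vartheta(t,\cdot):=S_t^{-1}$ is then jointly continuous, and $\vartheta(t,m)-m$ is bounded.

Fix $\eta\in C_c^\infty(\R)$ with $\int\eta=1$, and set $E(t,p):=p_1\int F(t,p_2+p_1z)\eta(z)\mathrm dz$. Integration by parts gives
\[
\partial_{p_1}E=-\int F(t,p_2+p_1z)\,z\eta'(z)\,\mathrm dz,\qquad\partial_{p_2}E=-\int F(t,p_2+p_1z)\,\eta'(z)\,\mathrm dz.
\]
So $\partial_pE$ is continuous and uniformly Lipschitz in $p$. With $m(\mu):=\int x_1\mathrm d\mu$ and $g(\theta):=\sqrt{1+\theta^2}$, define
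\begin{equation}\label{game}
H(t,p):=-\frac K2|p|^2+E(t,p),\qquad G(x,\mu):=m(\mu)\,x_2+g(m(\mu))\,x_3.
\end{equation}
Assumption \ref{data} holds. For large $K$, $H$ is uniformly concave, and it is the Hamiltonian of the strongly convex Lagrangian $L(t,v)=\sup_p\{H(t,p)-p\cdot v\}$. Moreover,
\begin{equation}\label{drift}
\partial_{p_1}H(t,0,p_2,p_3)=F(t,p_2).
\end{equation}

Consider a deterministic flow of measures with $m(\mu_T)=\theta$. The terminal cost is then linear, with gradient $(0,\theta,g(\theta))$. The unique optimal control is $\partial_pH(t,0,\theta,g(\theta))$. By \eqref{drift}, an equilibrium satisfies $\frac{\mathrm d}{\mathrm dt}m(\mu_t)=F(t,\theta)$, that is, $m(\mu_t)=S_t(\theta)$. There is thus exactly one deterministic equilibrium from $(s,\mu)$, given by $\theta=\vartheta(s,m(\mu))$. It is a pure flow of
\begin{equation}\label{U0}
U^0(t,x,\mu):=\big(0,\theta,g(\theta)\big),\qquad\theta=\vartheta(t,m(\mu)).
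\end{equation}
By Lemma \ref{mild}, any Lagrangian solution equals $(0,m(\mu_T),g(m(\mu_T)))$ along its deterministic pure flows. The same computation therefore shows that $U^0$ is the only Lagrangian solution.

These games already give the sharpness of the exponent $1/2$. We use a curve tangent to a family of characteristics, a device known for balance laws \cite{ABC}. Fix from now on a function $\beta\in C_c^\infty((1,4)\times(-2,2))$ with $0\leq\beta\leq1$ and $\beta=1$ on $[2,3]\times[-1,1]$.

\begin{proposition}\label{half}
There are data of the form \eqref{game} with a Lagrangian solution in $\cC^{1/2}$ that is not a weak solution.
\end{proposition}

\begin{proof}
Take $a=1-\beta+\beta\,|\theta-t+\frac52|$. The function $F=\int_0^\theta\partial_ta$ is continuous by dominated convergence. Since $a\geq\min(1,|\theta-t+\frac52|)$,
\[
|S_t(\theta)-S_t(\theta')|\geq c\min(|\theta-\theta'|,|\theta-\theta'|^2).
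\]
Hence $U^0\in\cC^{1/2}$. For $t\in[2,4]$, put $\theta_t=\min(t-\frac52,\frac12)$ and $m_t=S_t(\theta_t)$. We have $a(t,\theta_t)=0$ for $t\leq3$, and $\theta_t$ is constant afterwards. So $\dot m_t=F(t,\theta_t)$. Start from any $\mu$ with $m(\mu)=m_2$ and use the drift $\partial_pH(t,0,\theta_t,g(\theta_t))$. This gives a deterministic flow of $U^0$. The second component of $U^0$ along it is $\theta_t$, which is not constant. The flow is therefore not pure.
\end{proof}

\subsection{The singular set}
We now construct a set $\Sigma$ on which $S_t$ is flat, and a function $w$ that changes in time only on $\Sigma$. The set must be large enough for $w$ to be $C^2$ in $\theta$. Its gaps must be large enough for $\vartheta$ to be H\"older continuous.

\begin{lemma}\label{construction}
There are a closed set $\Sigma\subset[2,3]\times(-1,1)$, a bounded continuous function $w:[0,4]\times\R\to\R$, and a function $a\in C^1$ as in the previous subsection, with the following properties.\\
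(a) $w$ is nonincreasing in $t$, and is locally independent of $t$ outside $\Sigma$. Moreover, $\sup_t\|w(t,\cdot)\|_{C^2}<\infty$. We have $w=0$ for $t\geq3$, and $w(t,\cdot)=\nu$ for $t\leq2$, where $\nu\geq0$ is smooth and $\nu(0)=1$.\\
(b) There is a sequence $\delta_k\downarrow0$ such that $S_t(\theta\pm\delta_k)-S_t(\theta)=O(\delta_k^3)$ at every $(t,\theta)\in\Sigma$.\\
(c) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $t,\theta,\theta'$,
\[
|S_t(\theta)-S_t(\theta')|\geq c_\varepsilon\min\big(|\theta-\theta'|,|\theta-\theta'|^{3+\varepsilon}\big).
\]
If (c) is weakened to the strict monotonicity of each $S_t$, one can take $a\in C^\infty$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We choose two periodic profiles. Let $\chi_0,\chi_1,\chi_2\geq0$ be smooth $1$-periodic functions with sum one, such that $\chi_i=1$ near $i/3$. Put $I_i=[\frac i3,\frac{i+1}3)+\mathbb Z$ and
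\[
h(t,\theta):=3\sum_{i=0}^21_{I_i}(t)\chi_i(\theta).
\]
Then $0\leq h\leq3$, and $\int_0^1h(t,\theta)\mathrm dt=1$ for every $\theta$. For each $t$ there is an index $i$ with $t\notin\overline{I_i}$, and $h$ vanishes near $(t,i/3)$. By compactness, there are a smooth function $\bar h:\R^2\to[0,1]$, $1$-periodic in both variables, and constants $c_0,d_0>0$ such that
\begin{equation}\label{profiles}
\operatorname{dist}(\supp\bar h,\supp h)>d_0,\qquad\int_0^1\bar h(t,\theta)\,\mathrm d\theta\geq c_0\quad\text{for all }t.
\end{equation}
We use the scales
\[
r_k:=2^{-k^2},\qquad\tau_k:=6^{-k}r_k^2.
\]
The numbers $1/\tau_1$ and $\tau_{k-1}/(3\tau_k)$ are integers.

\noindent\textbf{Step 2.} We construct $w$ and $\Sigma$. Choose $\nu\in C_c^\infty((-1,1))$ with $\nu\geq0$ and $\nu(0)=1$. For $k\geq0$, let
\[
\nu_k(t,\theta):=1_{[2,3)}(t)\,\nu(\theta)\prod_{j=1}^kh\Big(\frac t{\tau_j},\frac\theta{r_j}\Big),\qquad w_k(t,\theta):=\int_t^4\nu_k(t',\theta)\,\mathrm dt'.
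\]
By Leibniz's rule,
\[
\|\nu_k(t,\cdot)\|_{C^2}\leq C3^k\Big(1+\sum_{j=1}^kr_j^{-1}\Big)^2\leq C3^kr_k^{-2}.
\]
The function $\nu_{k-1}$ is independent of $t$ on each interval $[n\tau_k,(n+1)\tau_k)$. Hence $\nu_k-\nu_{k-1}$ has zero integral over each such interval. Only one incomplete period contributes to $w_k-w_{k-1}$, and so
\[
\sup_t\|(w_k-w_{k-1})(t,\cdot)\|_{C^2}\leq C\tau_k3^kr_k^{-2}=C2^{-k}.
\]
Let $w=\lim w_k$. It is continuous and nonincreasing in $t$. It agrees with $w_0$ for $t\leq2$ and for $t\geq3$. Define
\[
\Sigma:=\big\{(t,\theta)\in[2,3]\times\supp\nu:\ (t/\tau_j,\theta/r_j)\in\supp h\ \text{ for all }j\geq1\big\}.
\]
Near any point outside $\Sigma$, one fixed factor of $\nu_k$ vanishes for all large $k$. This proves (a).

\noindent\textbf{Step 3.} We construct $a$. With $\epsilon_k=2^{-k}\tau_k$, set
\[
a_*(t,\theta):=\sum_{k\geq1}\epsilon_k\,\bar h\Big(\frac t{\tau_k},\frac\theta{r_k}\Big),\qquad a:=1-\beta+\beta a_*.
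\]
The series converges in $C^1$. Since $0\leq a_*\leq1$, we have $a\geq a_*$.

Let $(t,\theta)\in\Sigma$ and $\delta_k=d_0r_k$. By \eqref{profiles}, the first $k$ terms of $a_*(t,\cdot)$ vanish on $[\theta-\delta_k,\theta+\delta_k]$. For large $k$, also $\beta(t,\cdot)=1$ on this interval. Hence $a\leq\sum_{j>k}\tau_j\leq r_k^2$ there, which gives (b).

If $|\theta-\theta'|\geq r_k$, the interval between $\theta$ and $\theta'$ contains at least $|\theta-\theta'|/(2r_k)$ disjoint subintervals of length $r_k$. By \eqref{profiles},
\begin{equation}\label{lower}
|S_t(\theta)-S_t(\theta')|\geq\frac{c_0}2\,\epsilon_k|\theta-\theta'|.
\end{equation}
When $|\theta-\theta'|\geq1$, use $k=1$. Otherwise, choose $k$ with $r_k\leq|\theta-\theta'|<r_{k-1}$. Since $\epsilon_k=4\cdot192^{-k}r_{k-1}^2\geq c_\varepsilon r_{k-1}^{2+\varepsilon}$, we obtain (c).

Finally, take $\epsilon_k=\tau_k^k$ instead. The series then converges in every $C^n$. We still have $0<\epsilon_k\leq\tau_k$, so (b) and \eqref{lower} remain true.
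\end{proof}

\subsection{Non-uniqueness of monotone solutions}
\begin{proof}[Proof of Theorem \ref{flexibility}]
(i) Use the data \eqref{game} with the function $a$ of Lemma \ref{construction}. By (a), there are $\lambda_0,c>0$ such that
\begin{equation}\label{convex}
g''(\theta)+\lambda\,\partial_{\theta\theta}w(t,\theta)\geq c\qquad\text{for }|\theta|\leq1,\ 0\leq t\leq4,\ 0\leq\lambda\leq\lambda_0.
\end{equation}
For $\lambda\in[0,\lambda_0]$, define
\[
U^\lambda(t,x,\mu):=\big(0,\ \theta,\ g(\theta)+\lambda w(t,\theta)\big),\qquad\theta=\vartheta(t,m(\mu)).
\]
By (a) and (c), $U^\lambda\in\cC^\alpha$ for every $\alpha<1/3$, and $U^\lambda(T,\cdot,\cdot)=\partial_xG$. These functions are distinct, since $U^\lambda(0,x,\mu)=(0,0,1+\lambda)$ when $m(\mu)=0$. We have seen that the deterministic equilibrium is unique and that only $U^0$ is Lagrangian. It remains to verify \eqref{visc}.

Since $U^\lambda$ and $H$ do not depend on $x$, we have $\Lambda^\zeta=0$. With $z=\int\zeta\,\mathrm dx$,
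\[
\Psi^\zeta(e)=v\big(t,\vartheta(t,m(\mu))\big),\qquad v(t,\theta):=z_2\theta+z_3\big(g(\theta)+\lambda w(t,\theta)\big).
\]
Suppose $\Psi^\zeta-\varphi$ has a local minimum at $\bar e=(\bar t,\bar y,\bar\mu)$ with $\bar t<T$. Let $\bar\theta=\vartheta(\bar t,m(\bar\mu))$.

\textit{Case 1: $z_3\geq0$ or $(\bar t,\bar\theta)\notin\Sigma$.} By (a), $v(\cdot,\bar\theta)$ is nonincreasing near $\bar t$. Evolve $\bar\mu$ with noise intensity $\sigma$ and drift $\partial_pH(t,0,\bar\theta,g(\bar\theta)+\lambda w(t,\bar\theta))$. By \eqref{drift}, $m(\mu_t)=S_t(\bar\theta)$. This is therefore a trajectory of $U^\lambda$ driven by $y\equiv\bar y$. For $t>\bar t$ close to $\bar t$,
\[
\varphi(e_t)-\varphi(\bar e)\leq v(t,\bar\theta)-v(\bar t,\bar\theta)\leq0.
\]
Dividing by $t-\bar t$ and letting $t\downarrow\bar t$ gives $\cA\varphi(\bar e)\leq0$.

\textit{Case 2: $z_3<0$ and $(\bar t,\bar\theta)\in\Sigma$.} We show that this cannot occur. Let $e_k^\pm$ be obtained from $\bar e$ by translating $\bar\mu$ in the first coordinate by $S_{\bar t}(\bar\theta\pm\delta_k)-S_{\bar t}(\bar\theta)$. By (b), these translations have size $O(\delta_k^3)$. A test function is $C^1$ along translations, so $\varphi(e_k^\pm)-\varphi(\bar e)=O(\delta_k^3)$. On the other hand, $\Psi^\zeta(e_k^\pm)=v(\bar t,\bar\theta\pm\delta_k)$. By \eqref{convex},
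\[
(\Psi^\zeta-\varphi)(e_k^+)+(\Psi^\zeta-\varphi)(e_k^-)-2(\Psi^\zeta-\varphi)(\bar e)\leq cz_3\delta_k^2+O(\delta_k^3)<0
\]
for large $k$. This contradicts the minimality of $\bar e$. Hence $U^\lambda$ is a monotone solution.

(ii) The open set $\mathcal O=\{(p_2,p_3):p_3<g(p_2)+\frac{\lambda_0}2\nu(p_2)\}$ contains $(0,1)$. Choose $\varkappa\in C_c^\infty((0,1)\times\mathcal O)$ with $\int_0^1\partial_{p_2}\varkappa(t,0,1)\mathrm dt=2$. Add $\sin(p_1)\varkappa(t,p_2,p_3)$ to $H$, and increase $K$ if necessary. Let $\lambda\in[\lambda_0/2,\lambda_0]$. For $t\leq1$, the last two components of $U^\lambda$ take values outside $\mathcal O$. The added term thus vanishes near the values of $U^\lambda$, and the proof of (i) shows that $U^\lambda$ is a monotone solution.

Suppose that $U\in\cC^0$ is a Lagrangian solution. Take a deterministic pure flow starting at time $0$ from the Dirac mass at $m\boldsymbol e_1$. Along it, $U=(0,\theta,g(\theta))$ with $\theta=m(\mu_T)$. Integrating the first component of the drift gives
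\[
m=\widetilde S(\theta):=\theta-\int_0^1\varkappa(t,\theta,g(\theta))\,\mathrm dt.
\]
Thus the continuous function $\theta(m):=U_2(0,0,\delta_{m\boldsymbol e_1})$ is a right inverse of $\widetilde S$. It is onto, because $\theta(m)-m$ is bounded. Hence $\widetilde S$ is injective. This is impossible, since $\widetilde S'(0)=-1$ and $\widetilde S(\theta)=\theta$ for large $|\theta|$. So there is no Lagrangian solution, and Theorem \ref{rigidity}(i) excludes monotone solutions in $\cC^{1/3}$.

\textit{Smooth data.} Take the smooth function $a$ of Lemma \ref{construction}. Then $F$ is smooth, and it is bounded together with all its derivatives. In dimension $4$, set
\[
H(x,p):=-\frac K2|p|^2+\sin(p_1)\big[F(p_4,p_2)+\varkappa(p_4,p_2,p_3)\big]-x_4,
\]
with $\varkappa=0$ for statement (i), and add $Tx_4$ to $G$. The costs are still linear in $x$. Since $\partial_xH=-\boldsymbol e_4$, the fourth component of the adjoint variable equals $t$ along every equilibrium. The analysis of deterministic equilibria and Lagrangian solutions is therefore unchanged. The functions $(U^\lambda,t)$ belong to $\cC^0$. For them, $\Psi^\zeta$ contains the additional term $z_4t$, and $\Lambda^\zeta=-z_4$. After replacing $\varphi$ by $\varphi-z_4t$, the verification of \eqref{visc} is the one given above.
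\end{proof}

\begin{remark}
The randomness carried by $U^\lambda$ is visible in the terminal population. In the game of Theorem \ref{flexibility}(i), Theorem \ref{representation} provides an equilibrium flow of $U^\lambda$ from the Dirac mass at the origin at time $0$. Along it,
\[
\E[m(\mu_T)]=0,\qquad\E\sqrt{1+m(\mu_T)^2}=1+\lambda.
\]
For $\lambda>0$ the terminal mean is therefore random, although there is no common noise. When $\sigma=0$, Proposition \ref{hilbert} shows that every $U^\lambda$ also satisfies the Hilbert-space inequality \eqref{Hvisc} of \cite{LLMW}.
\end{remark}

\begin{remark}
Three questions are not settled here. The first is whether uniqueness in $\cC^{1/3}$ holds for general Lipschitz data when noise is present. The second is whether the exponents in Theorem \ref{rigidity} remain optimal when $\sigma_0>0$. The third is whether they can be lowered for data with more regularity, in time or in the other variables, since our smooth counterexamples are only shown to be continuous.
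\end{remark}

\end{document}
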